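\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Algorithm}{Algorithm}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\all}{\mathrm{all}}

\title{Declining Decoded Segments in Cache-Assisted Multicast: The Largest Gain for Reactive Scheduling, and the Asymptotic Cost of Dense Networks with Independent Log-Normal Shadowing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Lv, Huang and Wang, a base station (BS) delivers a file with a finite lifetime, and cache nodes with free, unlimited storage obtain it by overhearing the multicasts. We ask whether a node should store every segment it decodes. In general it should not: an empty cache near the BS keeps generating cheap requests, and each of them is an opportunity to reach distant caches. For reactive multicast, we prove that storing everything raises the optimal cost by at most the path-loss dynamic range of the cell, and that this factor is best possible. We then determine the optimal cost to first order in dense networks with independent log-normal shadowing and comparable cache loads. Let $N$ be the number of nodes, $\mu$ the mean number of requests and $p_0$ the fraction of uncovered users, and suppose $L=-\ln(p_0+1/N+1/\mu)\to\infty$. The cost in excess of that with full caches is $(\kappa+o(1))L$ with an explicit $\kappa$. This constant is set by the worst location in the cell if everything is stored, and by the best location with an empty cache if nodes may decline. Hence preloading the caches near the BS for free increases the optimal reactive cost. The formula extends to periodic proactive multicast with at most polynomially many opportunities per request. In the same dense regime, the reactive policy based on linear approximation of the value function has an excess cost larger than every power of $L$.
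\end{abstract}

\section{Introduction}

A cache node without a backhaul has to be filled over the downlink. Lv, Huang and Wang \cite{LHW} proposed to do so while serving the users. When a request cannot be served locally, the base station (BS) multicasts the segment, possibly with extra power or symbols so that more cache nodes decode it. Storage costs nothing in their model, so it seems obvious that a node should keep whatever it decodes. However, a reactive BS transmits only when a request misses, and it must reach the user who missed. The cache contents therefore determine which users trigger the future multicasts. In this paper we study how much can be gained by controlling these triggers.

\subsection{Related Works}

In \cite{LHW}, joint placement and delivery is formulated as a Markov decision process whose state space is exponential in the number of nodes. The value function is approximated by a sum of nonnegative single-node terms, and upper and lower bounds are derived. The formulation lets the BS select the receiving nodes, but in the resulting algorithm every node that can decode stores the segment. The follow-up \cite{LWCGT} adds finite cache space, and allows a decoded file to be discarded in order to meet that constraint. Neither work determines how the optimal cost grows with the network. To our knowledge, the benefit of declining a segment when space is unlimited has not been studied.

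Several ingredients of our analysis appear in the multicast literature. Repeating a packet until $N$ receivers with independent erasures have it takes $\Theta(\log N)$ transmissions; see, e.g., \cite{GTK}. Serving only the receivers with good channels in each slot is the idea of opportunistic multicast \cite{GE,OMS}. In these works the transmitter can use every slot, and no requesting user imposes a minimum on the resources it spends.

It is also known that less caching can be better. With finite caches, selective admission reduces redundancy and replacement \cite{Chai}. With selfish nodes, extra caches can worsen the price of anarchy \cite{MYH}, and Braess-type effects occur in wireless equilibria \cite{DP}. The effect studied here occurs at the centralized optimum and without any capacity constraint.

\subsection{Our Contributions}

A policy is called \emph{store-all} if every node stores what it decodes. Our results are as follows.
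\begin{itemize}
\item For reactive multicast in any network, the best store-all policy is within a factor $e^D$ of optimal, where $e^D$ is the path-loss dynamic range of the cell (Theorem~\ref{thm:price}). No smaller factor holds for all networks (Corollary~\ref{cor:sharp}).
\item For dense networks with independent log-normal shadowing (Assumption~\ref{as:dense}), we find the leading term of the optimal placement cost, with and without declining, and with and without proactive multicast (Theorem~\ref{thm:main}). The converse allows the BS to observe all current channels. The matching algorithm chooses the transmission resources without knowing the current shadowing of the cache nodes.
\item In these dense networks, free preloading can increase the optimal reactive placement cost by a constant factor (Corollary~\ref{cor:preload}). The linear-approximation policy of \cite{LHW} loses an unbounded factor in placement cost, even against the baseline that only serves the requesting user (Theorem~\ref{thm:linear}).
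\end{itemize}
For energy minimization with $8$~dB shadowing and a large dynamic range, declining reduces the leading constant about fivefold.

\section{System Model}

This section recalls the model of \cite{LHW} in logarithmic units. With reactive multicast, the costs of different segments add and their cache states do not interact. We therefore treat one segment.

\subsection{Network Model}

The cell $\mathcal C\subset\mathbb R^2$ contains $N$ cache nodes with disjoint service regions $\mathcal C_1,\dots,\mathcal C_N$. The rest of the cell is $\mathcal C_0$. Requests arrive as a Poisson process of rate $\lambda$ during the lifetime $[0,T]$, and $\mu=\lambda T$. Their locations are i.i.d.\ with distribution $\mathcal F$, and $p_i=\mathcal F(\mathcal C_i)$ for $0\le i\le N$.

A node is \emph{empty} until it stores the segment. If $S$ is the set of empty nodes, we call $p(S)=\sum_{i\in S}p_i$ the \emph{empty mass}. A request from the region of an empty node is a \emph{covered miss}, and a request from $\mathcal C_0$ is an \emph{uncovered miss}. Every miss triggers a reactive multicast, which the requesting user must decode. All other requests are served by the caches at no cost.

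The BS may also multicast the segment proactively at the times $T/K,2T/K,\dots,T$. The case $K=0$ is purely reactive.

\subsection{Downlink Physical Layer Model}

Let $s(\mathbf l)$ be the natural logarithm of the noise-plus-interference power divided by the path gain at location $\mathbf l$, both taken as deterministic. We shift $s$ so that
\[
\max_{\mathcal C}s=0,\qquad \min_{\mathcal C}s=-D,
\]
and write $s_i$ for its value at node $i$. In a multicast, the requesting user has \emph{loss} $u=s(\mathbf l)+\xi$ and node $i$ has loss $s_i+\xi_i$. The shadowing terms $\xi,\xi_1,\dots,\xi_N$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, drawn afresh at every miss and every proactive opportunity.

A choice of power and symbol number determines a \emph{level} $x$ such that exactly the receivers with loss at most $x$ can decode. The cost is the energy plus $w\ge0$ times the number of symbols. The least cost of level $x$ is thus
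\begin{equation}\label{eq:cost}
c(x)=\inf_{0<P\le P_B}\frac{(P+w)R^I}{\alpha\,\E\log_2(1+PYe^{-x})}.
\end{equation}
Here $R^I$ is the segment size, $P_B$ the peak power, $\alpha$ the rate of the space-time code, and $Y$ the suitably scaled Gamma-distributed small-scale gain. An unused proactive opportunity has level $-\infty$ and cost $0$. We use only the following properties, where $c_1,c_2>0$ are constants:
\begin{equation}\label{eq:c}
c(x)\text{ is nondecreasing},\qquad c(x)e^{-x}\text{ is nonincreasing},\qquad c_1e^x\le c(x)\le c_2(1+e^x).
\end{equation}
The second property follows from $\ln(1+ty)\ge t\ln(1+y)$ for $t\in[0,1]$. The third follows from $y/(1+y)\le\ln(1+y)\le y$. The first two imply that $c$ is continuous.

\section{Problem Formulation and the Price of Storing Everything}

In this section we define the two classes of policies and compare them in an arbitrary network.

\subsection{Dynamic Programming Problem Formulation}

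\begin{Definition}[Scheduling Policy]
At each miss or proactive opportunity, a policy observes the past and all current path losses and shadowing terms. It selects, possibly at random, a level $x$, with $x\ge u$ at a miss. It also selects which of the empty nodes with loss at most $x$ store the segment. The other decoding nodes \emph{decline}: they discard the segment and remain empty. A \emph{store-all} policy is one under which no node ever declines.
\end{Definition}

\begin{Problem}[Transmission Cost Minimization]\label{prob}
Given the initial empty set $S$, find the infimum $W(S)$ of the expected total cost over all policies, and the infimum $W^{\all}(S)$ over store-all policies.
\end{Problem}

For $K=0$, finding $W$ is the one-segment case of \cite[Problem~2]{LHW}. The uncovered users cost $W(\emptyset)=\mu\int_{\mathcal C_0}\E c(s(\mathbf l)+\xi)\,d\mathcal F$ even if all caches are full. We define the \emph{placement costs}
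\[
V(S)=W(S)-W(\emptyset),\qquad V^{\all}(S)=W^{\all}(S)-W(\emptyset).
\]
Equivalently, a multicast is \emph{charged} $c(x)-c(u)$ at an uncovered miss and $c(x)$ otherwise. The placement cost of a policy is its expected total charge, and all charges are nonnegative.

\subsection{A Bound for Arbitrary Networks}

The following example uses two-valued channel costs to show the mechanism.

\begin{Example}
Two nodes cover the cell, $K=0$, the lifetime is infinite and $p_2\to0$. Reaching node 1 or one of its users costs $1$. Reaching node 2 or one of its users costs $1$ or $M>1$, independently and with equal probabilities. With probability tending to one, the first request comes from $\mathcal C_1$, and a store-all policy fills node 1. With probability $1/2$, node 2 costs $M$ at that moment. The BS must then either pay $M$ or later serve a user in $\mathcal C_2$ at mean cost at least $(M+1)/2$. Its expected cost is at least $M/4$. If node 1 declines until node 2 has decoded, each request from $\mathcal C_1$ costs $1$ and fills both nodes with probability $1/2$. The expected cost then tends to $2$.
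\end{Example}

\begin{Theorem}[Price of Storing Everything]\label{thm:price}
Let $K=0$. For every network and all $S'\subseteq S$,
\[
W^{\all}(S')\le e^D\,W(S).
\]
In particular, if $D=0$ then $W^{\all}=W$, and $W$ is monotone in the empty set.
\end{Theorem}
\begin{proof}
See Appendix A. The argument does not use that the shadowing is Gaussian.
\end{proof}

\section{Optimal Cost of Dense Networks}

In this section we solve Problem~\ref{prob} to first order for dense networks. The solution also shows that Theorem~\ref{thm:price} is sharp.

\subsection{Cost per Unit of Progress}

Let
\[
Q(x)=\Pr(\xi>x),\qquad H(x)=-\ln Q(x).
\]
A multicast at level $x$ fails to reach a node with $s_i=0$ with probability $Q(x)$. It therefore lowers the logarithm of the number of empty cell-edge nodes by about $H(x)$. If the multicast is triggered by a user with path loss $s$, the least cost per unit of this progress is
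\begin{equation}\label{eq:kappa}
\kappa(s)=\inf_{x(\cdot)}\frac{\E\,c\big(x(s+\xi)\big)}{\E\,H\big(x(s+\xi)\big)},\qquad s\in\mathbb R.
\end{equation}
The infimum is over measurable rules with $x(u)\ge u$ and finite expected cost. If no user has to be served, the least cost per unit is
\[
\kappa_*=\min_x\frac{c(x)}{H(x)},
\]
and we let $x_*$ be a minimizer. Following the parametric approach to ratio minimization \cite{Dink}, we define for $\kappa\ge0$
\[
m_\kappa(u)=\min_{x\ge u}\,[c(x)-\kappa H(x)],\qquad \psi(s,\kappa)=\E\,m_\kappa(s+\xi),
\]
and let $x_\kappa(u)$ be the smallest minimizer in $m_\kappa(u)$.

\begin{Lemma}[Properties of $\kappa$]\label{lem:kappa}
The minima above are attained, and the following hold.
\begin{enumerate}
\item[(a)] $\psi(s,\kappa)$ is strictly increasing in $s$, and $\kappa(s)$ is the unique zero of $\psi(s,\cdot)$. The rule $x_{\kappa(s)}$ attains \eqref{eq:kappa}.
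\item[(b)] $\kappa(s)$ is continuous and strictly increasing, and $\kappa(s)\downarrow\kappa_*>0$ as $s\to-\infty$.
\item[(c)] For fixed $\kappa$, the second moments of $c(x_\kappa(s+\xi))$ and $H(x_\kappa(s+\xi))$ are bounded uniformly in $s\le0$.
\item[(d)] For fixed $s$ and $c$, $\kappa(s)\sim8c_\infty\sigma^{-2}e^{s+\sigma^2/2}$ as $\sigma\to\infty$, where $c_\infty=\lim_{x\to\infty}c(x)e^{-x}>0$.
\end{enumerate}
\end{Lemma}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Asymptotic Value Function}

We consider sequences of networks in which $\mathcal C,\mathcal F,s,\sigma$ and $c$ are fixed, while the cache deployment, $\mu$ and $K$ vary.

\begin{Assumption}[Dense Networks]\label{as:dense}
The cell is compact and connected and is the support of $\mathcal F$. The function $s$ is continuous and $D>0$. Along the sequence:
\begin{enumerate}
\item[(i)] each node lies in its service region, the largest diameter of $\mathcal C_1,\dots,\mathcal C_N$ tends to $0$, and $\nu/N\le p_i\le1/(\nu N)$ for all $i\ge1$ and a fixed $\nu\in(0,1]$;
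\item[(ii)] $L\triangleq-\ln(p_0+1/N+1/\mu)\to\infty$;
\item[(iii)] $K\le\mu N^{O(1)}$.
\end{enumerate}
\end{Assumption}

No relation is required between the rates at which $p_0$, $1/N$ and $1/\mu$ vanish. We will use that $L\le\ln N$, that the oscillation of $s$ on the service regions tends to $0$ uniformly, and that
\begin{equation}\label{eq:count}
|\{i:s_i\in I\}|=\Omega(N)\quad\text{for every fixed interval }I\subseteq[-D,0]\text{ of positive length}.
\end{equation}
To see \eqref{eq:count}, note that the preimage under $s$ of the open middle third of $I$ has positive probability. Up to probability $p_0\to0$, it is eventually covered by regions with $s_i\in I$, each of probability at most $1/(\nu N)$.

For $0<d\le D$ let $S_d=\{i:s_i\ge-d\}$. In the state $S_D$ all caches are empty. For $d<D$, the caches with the smallest path losses have been preloaded. Finally, with $\ln^+z=\max\{\ln z,0\}$, let
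\[
L_r=\min\{L,\ \ln^+(\mu/K)\},\qquad\text{and } L_r=L\text{ if }K=0.
\]

\begin{Theorem}[Optimal Placement Cost]\label{thm:main}
Under Assumption~\ref{as:dense}, for every fixed $d\in(0,D]$,
\begin{align}
V(S_d)&=\kappa(-d)\,L_r+\kappa_*(L-L_r)+o(L),\label{eq:sel}\\
V^{\all}(S_d)&=\kappa(0)\,L_r+\kappa_*(L-L_r)+o(L).\label{eq:all}
\end{align}
\end{Theorem}
\begin{proof}
Combine Lemmas~\ref{lem:upper} and \ref{lem:lower} below, letting $\delta\to0$ in Lemma~\ref{lem:upper} and using the continuity of $\kappa$.
\end{proof}

Under a store-all policy the good locations are filled first, so almost all later multicasts are triggered from the cell edge. This explains $\kappa(0)$. By declining, the BS can arrange that almost all of them are triggered from the best location that was initially empty. This explains $\kappa(-d)$.

\begin{Corollary}[Free Preloading Is Harmful]\label{cor:preload}
Under Assumption~\ref{as:dense} with $K=0$, for fixed $0<d<D$,
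\[
V(S_d)/V(S_D)\to\kappa(-d)/\kappa(-D)>1 .
\]
Hence eventually $W(S_d)>W(S_D)$, although $S_d\subset S_D$.
\end{Corollary}
\begin{proof}
Apply \eqref{eq:sel} and Lemma~\ref{lem:kappa}(b).
\end{proof}

\begin{Corollary}[Sharpness of Theorem~\ref{thm:price}]\label{cor:sharp}
Fix the cost function \eqref{eq:cost} and $D>0$, and let $K=0$. The supremum of $W^{\all}(S_D)/W(S_D)$ over all networks with this $D$ and all $\sigma>0$ is exactly $e^D$.
\end{Corollary}
\begin{proof}
Take a square cell with uniform users and a continuous $s$ with range $[-D,0]$. Partition it into $N$ equal squares and let $\mu=N\to\infty$. Then $W(\emptyset)=0$, and the ratio tends to $\kappa(0)/\kappa(-D)$ by Theorem~\ref{thm:main}. This tends to $e^D$ as $\sigma\to\infty$ by Lemma~\ref{lem:kappa}(d). Theorem~\ref{thm:price} gives the opposite inequality.
\end{proof}

\begin{Remark}[Proactive Multicast]
Under Assumption~\ref{as:dense}, the leading term equals $\kappa_*L$ once $K\ge\mu$, and further opportunities do not change it. A saturation of this kind was observed in the simulations of \cite{LHW}. Moreover, $\kappa(-D)\to\kappa_*$ as $D\to\infty$. In a cell with a large dynamic range, declining therefore achieves almost the whole first-order benefit of proactive multicast without a single proactive transmission.
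\end{Remark}

\subsection{Scheduling Algorithm}

The \emph{myopic} policy serves every miss at level $u$, uses no proactive opportunity, and lets every decoding node store. It is Baseline~1 of \cite{LHW}.

\begin{Lemma}[Cost of the Myopic Policy]\label{lem:myopic}
Under Assumption~\ref{as:dense}, the myopic policy, started with empty mass $a$ and remaining lifetime at most $T$, has expected charge at most $C\ln(1+ae^L)$. The constant $C$ depends only on $c,\sigma,D$ and $\nu$.
\end{Lemma}
\begin{proof}
See Appendix C.
\end{proof}

It therefore suffices to bring the empty mass down to $e^{-L}$. The selective version of the following algorithm keeps a reserve of well-located nodes empty. It then fills the reserve only as fast as the cell edge, so that the reserve continues to generate almost all covered misses.

\begin{Algorithm}[Multicast with a Reserve]\label{alg}
Start from $S_d$ and fix $\delta\in(0,d/2)$. The \emph{store-all version} uses $\kappa=\kappa(0)$ and skips Phase~1. The \emph{selective version} uses $\kappa=\kappa(-d+2\delta)$ and the reserve $\mathcal R=\{i\in S_d:s_i\le-d+\delta\}$. Both act myopically except as stated below.
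\begin{itemize}
\item \textbf{Phase 1}: The nodes of $\mathcal R$ decline, until at most $N/L$ nodes outside $\mathcal R$ are empty.
\item \textbf{Phase 2}: Until the empty mass is at most $e^{-L_r}$, covered misses are served at level $x_\kappa(u)$. In the selective version all nodes decline at uncovered misses, and at a covered miss an empty node $i$ stores if and only if $\xi_i\le x_\kappa(u)$. Such a node can decode because $s_i\le0$.
\item \textbf{Phase 3}: The next $\lceil(L-L_r)/H(x_*)\rceil$ proactive opportunities are used at level $x_*$.
\item \textbf{Phase 4}: The myopic policy runs for the rest of the lifetime.
\end{itemize}
\end{Algorithm}

\begin{Lemma}[Upper Bound]\label{lem:upper}
Under Assumption~\ref{as:dense}, for fixed $d$ and $\delta$, each version of Algorithm~\ref{alg} has placement cost at most
\[
\kappa L_r+\kappa_*(L-L_r)+O(\sqrt L).
\]
\end{Lemma}
\begin{proof}
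See Appendix D.
\end{proof}

\subsection{Lower Bounds}

A general policy can wait for favorable shadowing at the empty nodes, exploit uncovered misses, or adapt to the remaining lifetime. None of these improves the leading term.

\begin{Lemma}[Lower Bound]\label{lem:lower}
Under Assumption~\ref{as:dense}, for fixed $d\in(0,D]$, $V(S_d)$ and $V^{\all}(S_d)$ are at least the right-hand sides of \eqref{eq:sel} and \eqref{eq:all}, respectively.
\end{Lemma}
\begin{proof}
See Appendix E.
\end{proof}

We finally compare the optimum with the policy of \cite[Problem~4]{LHW}, evaluated with the exact cost \eqref{eq:cost}. Let $\widetilde V_n(S)$ be the optimal reactive cost with exactly $n$ requests, and let
\[
v_i(t)=\sum_{n\ge0}\frac{(\lambda t)^n}{n!}e^{-\lambda t}\big[\widetilde V_n(\{i\})-\widetilde V_n(\emptyset)\big].
\]
At a miss with empty set $S$ and remaining lifetime $t$, that policy selects a level $x\ge u$ minimizing
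\begin{equation}\label{eq:linear}
c(x)+\sum_{i\in S:\ s_i+\xi_i>x}v_i(t).
\end{equation}

\begin{Theorem}[Cost of the Linear Approximation]\label{thm:linear}
Under Assumption~\ref{as:dense}, with $K=0$ and all caches initially empty, the policy \eqref{eq:linear} has placement cost at least $\exp\big((1-o(1))\sigma\sqrt{2L}\big)$. The myopic policy has placement cost $O(L)$.
\end{Theorem}
\begin{proof}
See Appendix F.
\end{proof}

\begin{Remark}[Scope]
Theorems~\ref{thm:main} and \ref{thm:linear} require $p_0\to0$. They do not apply to the simulations of \cite{LHW}, where a substantial part of the cell is uncovered. Their proofs also rely on the independence of the shadowing across nodes.
\end{Remark}

\section{Numerical Results}

We evaluate the constants for energy minimization. For $w=0$, \eqref{eq:cost} is a multiple of $e^x$, and we normalize it to $c(x)=e^x$.

The Gaussian hazard rate satisfies $H''<\sigma^{-2}$ \cite{Samp}, so $(\ln H')''=H''-\sigma^{-2}<0$. Hence $H'(x)e^{-x}$ is log-concave. For $\kappa>\kappa_*$, the function $e^x-\kappa H(x)$ therefore rises from $0$, falls to a negative minimum, and rises again. The optimal rule is thus $\max\{u,x\}$ for a constant threshold $x$, which gives
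\[
\kappa(0)=\min_x\frac{e^x(1-Q(x))+e^{\sigma^2/2}Q(x-\sigma^2)}{H(x)+Q(x)},\qquad
\kappa_*=\min_x\frac{e^x}{H(x)} .
\]
Table~\ref{tab} lists rounded values of these expressions. Its last column is the first-order gain from declining when $K=0$ and $D\to\infty$. The entries are asymptotic constants, not simulations of finite networks.

\begin{table}[h]
\centering
\caption{Leading constants for energy minimization}\label{tab}
\begin{tabular}{ccccc}
\hline
Shadowing deviation & $\sigma$ & $\kappa(0)$ & $\kappa_*$ & $\kappa(0)/\kappa_*$\\
\hline
6 dB & 1.38 & 2.35 & 1.36 & 1.7\\
8 dB & 1.84 & 4.50 & 0.90 & 5.0\\
10 dB & 2.30 & 10.3 & 0.43 & 24\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

When multicasts are triggered by cache misses, an empty cache at a good location is useful. For reactive multicast, the supremum of the gain from keeping such caches empty equals the path-loss dynamic range of the cell. In dense networks with independent log-normal shadowing, the optimal placement cost is logarithmic. Its constants are the values of one function $\kappa$: at the worst location for store-all policies, at the best empty location when nodes may decline, and at $-\infty$ for proactive multicast. The second-order term and the case of spatially correlated shadowing remain open.

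\section*{Appendix A: Proof of Theorem \ref{thm:price}}

Fix a policy started from $S$. The real system starts from $S'$, and its BS runs the given policy on a virtual system with a slower clock. Extend the arrival process beyond $T$. Suppose that after $k$ misses in each system the real and virtual empty sets satisfy $S'_k\subseteq S_k$. Put $\pi'=p_0+p(S'_k)$ and $\pi=p_0+p(S_k)\ge\pi'$. If $\pi'=0$, the real system pays nothing more, and the virtual one is continued independently.

Otherwise the next real miss comes after an exponential time $t$ of rate $\lambda\pi'$. The BS then constructs the next virtual miss. Its waiting time is $t\pi'/\pi\le t$, which is exponential of rate $\lambda\pi$. Its location $\mathbf l$ is drawn independently from $\mathcal F$ conditioned on $\mathcal C_0\cup\bigcup_{i\in S_k}\mathcal C_i$. Its shadowing terms $\xi,\xi_1,\dots,\xi_N$ are those of the real miss. Virtual requests that are served by caches are generated independently. The virtual system thus has exactly the law of the given policy started from $S$.

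The virtual clock never runs ahead of the real one, so a real miss within the lifetime is matched with a virtual miss within the lifetime. Let $x\ge s(\mathbf l)+\xi\ge\xi-D$ be the virtual level. The real user has loss $u\le\xi\le x+D$. The real BS transmits at level $\max\{u,x\}$, and all decoding nodes store. This preserves $S'_{k+1}\subseteq S_{k+1}$, and by \eqref{eq:c} it costs at most $c(x+D)\le e^Dc(x)$. Summing over the misses and taking expectations proves the theorem.

\section*{Appendix B: Proof of Lemma \ref{lem:kappa}}

The functions $H$ and $H'$ grow polynomially at $+\infty$ and have Gaussian decay at $-\infty$. By \eqref{eq:c},
\begin{equation}\label{eq:tails}
H(x)/c(x)\to0\quad\text{and}\quad H'(x)e^{-x}\to0\qquad\text{as }x\to\pm\infty .
\end{equation}
Hence $\kappa_*$ is attained and positive. Also $c-\kappa H\ge c/2-C_\kappa$, with a constant $C_\kappa$ that is locally bounded in $\kappa$. So $m_\kappa(u)$ is attained, is jointly continuous, lies in $[-C_\kappa,c(u)]$, and tends to $\infty$ with $u$. Both $m_\kappa$ and $x_\kappa$ are nondecreasing in $u$. By dominated convergence $\psi$ is continuous.

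\emph{Part (c).} At $x=x_\kappa(u)$ we have $c(x)/2-C_\kappa\le m_\kappa(u)\le c(u)$. Moreover $H\le c/\kappa_*$ and $\E c(\xi)^2<\infty$.

\emph{Part (a).} Since $m_\kappa$ is continuous, nondecreasing and nonconstant, and $\xi$ has full support, $\psi$ is strictly increasing in $s$. For $\kappa'>\kappa$ we have $m_{\kappa'}(u)\le m_\kappa(u)-(\kappa'-\kappa)H(u)$. So $\psi(s,\cdot)$ decreases strictly from $\psi(s,0)>0$ to $-\infty$. At its zero $\kappa$, every admissible rule satisfies $\E c-\kappa\E H\ge0$, with equality for $x_\kappa$. The zero is therefore $\kappa(s)$.

\emph{Part (b).} Continuity and strict monotonicity of $\kappa(s)$ follow from those of $\psi$. Since $m_{\kappa_*}$ is nonnegative and not identically zero, $\kappa(s)>\kappa_*$. If $\kappa>\kappa_*$, then $\psi(s,\kappa)\to\inf_x[c(x)-\kappa H(x)]<0$ as $s\to-\infty$, so eventually $\kappa(s)<\kappa$.

\emph{Part (d).} Let $E_s=\E c(s+\xi)$. For every $x_0$, \eqref{eq:c} gives $c_\infty e^x\le c(x)\le c(x_0)+c(x_0)e^{x-x_0}$. Hence $E_s\sim c_\infty e^{s+\sigma^2/2}$. Put $z_\pm=\sigma^2/2\pm\sigma$. Uniformly for $t\ge z_-$ we have $H(t)\sim t^2/(2\sigma^2)$, so $H(z_\pm)\sim\sigma^2/8$.

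The rule $\max\{u,z_-\}$ has expected cost at most $E_s+c(z_-)=(1+o(1))E_s$ and progress at least $H(z_-)$. This gives $\kappa(s)\le(8+o(1))E_s/\sigma^2$.

Conversely, for large $\sigma$,
\[
\sup_{t\ge z_+}H(t)/c(t)\le z_+^2e^{-z_+}/c_1=o(1/E_s).
\]
Thus $H(x)\le H(z_+)+o(1/E_s)\,c(x)$ for all $x$. Every admissible rule has $\E c\ge E_s$, so it has $\E H/\E c\le(1+o(1))\sigma^2/(8E_s)$.

\section*{Appendix C: Proof of Lemma \ref{lem:myopic}}

Let
\[
q=\Pr(\xi_1>\xi-D)<1 .
\]
Extend the arrivals beyond the lifetime, and let $a_j$ be the empty mass after $j$ misses, with $a_j=0$ if there are fewer. At each miss an empty node stays empty with conditional probability at most $q$, so $\E a_j\le aq^j$.

Given the past, the probability that miss $j+1$ is covered and falls within the lifetime is at most each of
\[
a_j/p_0,\qquad \mu a_j,\qquad \mathbf 1\{a_j>0\}\le Na_j/\nu,
\]
where the first bound is omitted if $p_0=0$. Since $e^{-L}\le3\max\{p_0,1/\mu,1/N\}$, it is at most $3a_je^L/\nu$. Uncovered misses are charged nothing, and a covered miss is charged at most $\E c(\xi)$ in conditional expectation. The expected total charge is therefore at most
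\[
\E c(\xi)\sum_{j\ge0}\min\{1,\ 3ae^Lq^j/\nu\}\le C\ln(1+ae^L).
\]

\section*{Appendix D: Proof of Lemma \ref{lem:upper}}

Since charges are nonnegative, we may bound Phases 1--3 by continuing the requests and the proactive opportunities beyond $T$. Uncovered misses are charged nothing in any phase. The constant $q$ is that of Appendix C.

\subsubsection*{Phase 1}
After $j$ misses, the expected number of empty nodes outside $\mathcal R$ is at most $Nq^j$. The phase thus lasts more than $j$ misses with probability at most $Lq^j$. Its expected charge is $O(\ln L)$.

\subsubsection*{Phase 2}
Let $\tau$ be the number of covered misses in this phase. Let $\mathbf l_k,u_k,x_k$ be the location, user loss and level of the $k$-th one. Let $a_k$ be the empty mass just after it, with $a_0$ the mass at the start of the phase and $a_k=0$ for $k>\tau$.

The level $x_k\ge u_k$ is independent of the current shadowing of the nodes. In both versions, given the past and $x_k$, an empty node stays empty with probability at most $Q(x_k)$. It follows that $\E a_j\le q^j$. As $\tau>j$ implies $a_j>e^{-L}$,
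\begin{equation}\label{eq:tau}
\Pr(\tau>j)\le q^je^L,\qquad \E\tau=O(L).
\end{equation}
It also follows that $Z_k=a_k\exp\big(\sum_{j\le k}H(x_j)\big)$, with $Z_k=0$ for $k>\tau$, is a nonnegative supermartingale with $Z_0\le1$. Ville's maximal inequality gives $\Pr(\sup_kZ_k\ge e^t)\le e^{-t}$, so $\E\ln^+\sup_kZ_k\le1$. If $\tau\ge1$ then $a_{\tau-1}>e^{-L_r}$, and hence
\[
\sum_{k\le\tau}H(x_k)\le L_r+\ln^+\sup_kZ_k+H(x_\tau).
\]
The last term has expectation at most $\big(\E\sum_{k\le\tau}H(x_k)^2\big)^{1/2}=O(\sqrt L)$, by Lemma~\ref{lem:kappa}(c) and \eqref{eq:tau}. Since $c(x_k)=\kappa H(x_k)+m_\kappa(u_k)$, we obtain
\begin{equation}\label{eq:phase2}
\E\sum_{k\le\tau}c(x_k)\le\kappa L_r+O(\sqrt L)+\E\sum_{k\le\tau}\psi(s(\mathbf l_k),\kappa).
\end{equation}
In the store-all version, every term of the last sum is at most $\psi(0,\kappa(0))=0$.

In the selective version, a miss in the region of a reserve node has $s(\mathbf l_k)\le-d+2\delta$ for large $N$, so its term is at most $0$. Every other term is at most $\psi(0,\kappa)=O(1)$. It remains to count these other misses.

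Let $f_j$ be the fraction of the empty nodes that lie outside $\mathcal R$ after $j$ covered misses. Set $f_j=0$ if no node is empty or if $j>\tau$. By Phase 1 and \eqref{eq:count}, $f_0\le N/(L|\mathcal R|)=O(1/L)$. Given the level, the empty nodes stay empty independently and with the same probability. Given also their number, the survivors form a uniformly random subset. Hence $\E f_{j+1}\le\E f_j$. Covered miss $j+1$ comes from outside the reserve with conditional probability at most $f_j/\nu^2$. By \eqref{eq:tau}, the expected number of such misses is at most
\[
\nu^{-2}\sum_{j\ge0}\E\big[f_j\mathbf 1\{\tau>j\}\big]\le\nu^{-2}\sum_{j\ge0}\min\{O(1/L),\ q^je^L\}=O(1).
\]
So in both versions \eqref{eq:phase2} is at most $\kappa L_r+O(\sqrt L)$.

\subsubsection*{Phases 3 and 4}
Phase 3 is empty if $L_r=L$. Otherwise $K>0$ and $e^{-L_r}\le K/\mu$. The proactive multicasts cost at most $\kappa_*(L-L_r)+c(x_*)$. After $j$ of them, the expected empty mass is at most $e^{-L_r}Q(x_*)^j$. The wait for the next opportunity is at most $T/K$, so the expected number of covered misses in the phase is at most
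\[
\sum_{j\ge0}(\mu/K)e^{-L_r}Q(x_*)^j=O(1).
\]
In either case, Phase 4 starts with expected empty mass at most $e^{-L}$. Its expected charge is $O(1)$ by Lemma~\ref{lem:myopic} and $\ln(1+z)\le z$. Adding the four phases proves the lemma.

\section*{Appendix E: Proof of Lemma \ref{lem:lower}}

Consider a sequence of policies whose placement costs $\Gamma$ are within $1$ of the infimum in their class. Lemma~\ref{lem:myopic} gives $\Gamma=O(L)$. Each covered miss has conditional expected charge at least $c_{\min}=\E c(\xi-D)>0$. Hence
\begin{equation}\label{eq:misses}
\E[\text{number of covered misses}]=O(L).
\end{equation}
Fix $\varepsilon,\eta\in(0,1)$. By \eqref{eq:c} and \eqref{eq:tails}, every sufficiently small $\delta\in(0,d)$ satisfies
\begin{equation}\label{eq:shift}
H(x+\delta)\le H(x)+\tfrac\eta2c(x)\qquad\text{for all }x.
\end{equation}
Fix such a $\delta$, and take $N$ so large that $s$ varies by less than $\delta$ on each service region. Implied constants may depend on $\varepsilon,\eta,\delta$. Put
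\[
\kappa_1=\begin{cases}\kappa(-d-\delta)&\text{for general policies},\\ \kappa(-3\delta)&\text{for store-all policies},\end{cases}
\qquad \ell_1=\max\{L_r-\varepsilon L,0\},\qquad \ell_2=(1-\varepsilon)L .
\]
Then $\kappa_1>\kappa_*$ and $\ell_1\le\ell_2$. Let $A=\{i:s_i\ge-\delta\}$ and $B=\{i:s_i\le-2\delta\}$. Let $n$ and $b$ be the current numbers of empty nodes in $A$ and in $B$. Initially $n=n_0=|A|=\Omega(N)$ by \eqref{eq:count}.

\subsubsection*{1) A stopped progress process}
We follow a variable $y$, initially $0$. The system is in \emph{Stage 1} while $y<\ell_1$ and in \emph{Stage 2} while $\ell_1\le y<\ell_2$. The observation \emph{succeeds} and stops when $y=\ell_2$. It is \emph{aborted} at time $T$, at an uncovered miss, or at a proactive opportunity in Stage 1. Every other miss or proactive opportunity during the observation is a \emph{step}. Thus every step is charged $c(x)$, and all steps of Stage 1 are covered misses. Primes denote values just after a step.

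A step is \emph{typical} if $\min_i\xi_i\ge-(\ln N)^{2/3}$ and
\begin{equation}\label{eq:dkw}
\sup_t\Big|\,|\{i\in J:\xi_i>t\}|-|J|\,Q(t)\Big|\le\sqrt{|J|}\,\ln N
\end{equation}
holds both when $J$ is the set of empty nodes of $A$ and when it is that of $B$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that the empirical distribution function of $k$ i.i.d.\ samples deviates from the true one by more than $z$ in the supremum norm with probability at most $2e^{-2kz^2}$. With the Gaussian tail bound, it shows that a step is atypical with conditional probability smaller than every fixed power of $1/N$.

After an atypical step, we leave $y$ unchanged and abort. After a typical step at level $x$, we set
\[
y'=\begin{cases}\ell_2&\text{if }c(x)>L/\eta,\\ \min\{\ell_2,\ \ln(n_0/n')\}&\text{otherwise}.\end{cases}
\]
While the observation lasts, $n=n_0e^{-y}\ge N^{\varepsilon/2}$ for large $N$, because $L\le\ln N$.

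\subsubsection*{2) The observation succeeds with probability $1-o(1)$}
Let $t_2$ be the time at which the observation stops, and let $t_1\le t_2$ be the time spent in Stage 1. Before $t_j$, covered misses arrive at rate at least $\lambda\nu n/N=\Omega(\lambda e^{-\ell_j})$. By \eqref{eq:misses},
\[
\lambda\,\E t_j=O(Le^{\ell_j}),\qquad j=1,2 .
\]
An abort at time $T$ has probability at most $\E t_2/T$. An abort at an uncovered miss has probability at most $\lambda p_0\E t_2$. Both are $O(Le^{-\varepsilon L})$, since $1/\mu$ and $p_0$ are at most $e^{-L}$.

An abort at a proactive opportunity requires $K>0$ and $\ell_1>0$, in which case $K/\mu\le e^{-L_r}$. It also requires $t_1\ge T/K$. Its probability is thus at most $K\E t_1/T=O(Le^{-\varepsilon L})$.

Finally, the expected number of steps is at most $O(L)+K\E t_2/T=N^{O(1)}$ by Assumption~\ref{as:dense}(iii). So an atypical step occurs with probability $o(1)$.

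\subsubsection*{3) Progress in one step}
We claim that, for large $N$, every step satisfies
\begin{equation}\label{eq:progress}
y'-y\le H(x)+\eta c(x).
\end{equation}
This is immediate if the step is atypical or if $c(x)>L/\eta$. Otherwise $x\le\ln(L/(\eta c_1))$, so $Q(x+\delta)\ge e^{-O(\ln^2L)}=N^{-o(1)}$. With $\theta=N^{-\varepsilon/5}$, this gives
\begin{equation}\label{eq:theta}
\sqrt n\,\ln N\le\theta\,nQ(x+\delta).
\end{equation}
A node of $A$ with $\xi_i>x+\delta$ cannot decode. Since \eqref{eq:dkw} is uniform in $t$, it applies to the level chosen by the policy, and
\begin{equation}\label{eq:nprime}
n'\ge(1-\theta)\,nQ(x+\delta).
\end{equation}
Hence $y'-y\le H(x+\delta)+2\theta$. If $x+\delta<-(\ln N)^{2/3}$, no node of $A$ decodes and $y'=y$. In the opposite case, $c(x)\ge c_1e^x\ge N^{-o(1)}\ge4\theta/\eta$, and \eqref{eq:progress} follows from \eqref{eq:shift}.

\subsubsection*{4) Summation}
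Let $G(y)=\kappa_*y+(\kappa_1-\kappa_*)\min\{y,\ell_1\}$. In Stage 1, $x\ge u$ gives $\kappa_1H(x)\le c(x)-m_{\kappa_1}(u)$. In Stage 2 we use $\kappa_*H(x)\le c(x)$. By \eqref{eq:progress}, every step satisfies
\[
G(y')-G(y)\le(1+\kappa_1\eta)c(x)-\mathbf 1\{\text{Stage 1}\}\,m_{\kappa_1}(u).
\]
We sum over the steps and take expectations. The shadowing of a user is independent of the past, the arrival time and the location. Using part 2), we get
\begin{equation}\label{eq:sum}
(1+\kappa_1\eta)\Gamma\ge(1-o(1))G(\ell_2)+\E\sum_{\text{Stage 1}}\psi(s(\mathbf l),\kappa_1).
\end{equation}
For general policies, all covered misses have $s(\mathbf l)\ge-d-\delta$, so the last sum is nonnegative. For store-all policies, a miss outside the regions of $B$ has $s(\mathbf l)\ge-3\delta$ and a nonnegative term. A miss in those regions has a term of at least $\psi(-D,\kappa_1)$, which is a constant. We next show that Stage 1 contains $O(1)$ such misses on average.

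\subsubsection*{5) Triggers under a store-all policy}
Put
\[
\varrho=\frac bn,\qquad f=\frac{\varrho}{1+\varrho},\qquad r(x)=\frac{Q(x+2\delta)}{Q(x+\delta)}<1 .
\]
The function $r$ is nonincreasing because $Q$ is log-concave. Consider a step after which Stage 1 continues. It is typical and has $c(x)\le L/\eta$, so \eqref{eq:theta} and \eqref{eq:nprime} hold. Since no node declines, a node of $B$ stays empty only if $\xi_i>x+2\delta$. By \eqref{eq:dkw}, \eqref{eq:theta} and $\sqrt b\le(1+\varrho)\sqrt n$,
\[
b'\le nQ(x+\delta)\big[r(x)\varrho+\theta(1+\varrho)\big].
\]
Together with \eqref{eq:nprime}, this gives
\[
\frac{1+\varrho'}{1+\varrho}\le\frac{1-(1-r(x))f+\theta}{1-\theta}.
\]
Since $x\ge u$, we conclude that
\begin{equation}\label{eq:drift}
\ln(1+\varrho')-\ln(1+\varrho)\le-(1-r(u))f+3\theta .
\end{equation}
For a step that ends Stage 1 or causes an abort, define $\varrho'=0$. Then \eqref{eq:drift} still holds, because $\ln(1+\varrho)\ge f$.

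Given the past and the location, $1-r(u)$ has mean at least $\gamma=\E[1-r(\xi-D)]>0$. Summing \eqref{eq:drift} and using \eqref{eq:misses} gives
\[
\gamma\,\E\sum_{\text{Stage 1}}f\le\ln(1+N/n_0)+O(\theta L)=O(1).
\]
A covered miss comes from the regions of $B$ with conditional probability at most $f/\nu^2$. The expected number of such misses in Stage 1 is therefore $O(1)$.

\subsubsection*{6) Completion of the proof}
In both policy classes, the last term of \eqref{eq:sum} is bounded below by a constant. Moreover, $G(\ell_2)\ge\kappa_1L_r+\kappa_*(L-L_r)-\kappa_1\varepsilon L$. Hence
\[
(1+\kappa_1\eta)\Gamma\ge\kappa_1L_r+\kappa_*(L-L_r)-\kappa_1\varepsilon L-o(L).
\]
Since $\varepsilon$, $\eta$ and $\delta$ can be taken arbitrarily small and $\kappa$ is continuous, the lemma follows.

\section*{Appendix F: Proof of Theorem \ref{thm:linear}}

The bound for the myopic policy is Lemma~\ref{lem:myopic} with $a\le1$.

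We first show that $v_i(t)=\Theta(e^L/N)$, uniformly in $i$ and in $t\in[T/2,T]$. The difference $\widetilde V_n(\{i\})-\widetilde V_n(\emptyset)$ is the least expected charge with $n$ requests when only node $i$ is empty. Bounding it by the charge of the myopic policy and averaging over $n$, we get from Lemma~\ref{lem:myopic} that $v_i(t)\le Cp_ie^L$. Conversely, if the first request in $\mathcal C_0\cup\mathcal C_i$ falls in $\mathcal C_i$, it is a covered miss under every policy. With $c_{\min}=\E c(\xi-D)$ and $1-e^{-z}\ge z/(1+z)$,
\[
v_i(t)\ge c_{\min}\frac{p_i}{p_0+p_i}\big(1-e^{-\mu(p_0+p_i)/2}\big)\ge\frac{c_{\min}\,p_i}{p_0+p_i+2/\mu}=\Omega(e^L/N).
\]

With probability $1-o(1)$, the first request arrives before $T/2$ and is a covered miss. Condition on this event and consider that multicast. Fix $\varepsilon\in(0,1)$, and put
\[
x_1=\sigma\sqrt{2(1-\varepsilon)L},\qquad x_2=\sigma\sqrt{2L}.
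\]
The number of nodes with $\xi_i>x_1+D$ is binomial with mean $Ne^{-(1-\varepsilon+o(1))L}$. This mean tends to infinity because $N\ge e^L$, so with probability $1-o(1)$ the number is at least half of it. None of these nodes decodes at a level $x\le x_1$. The objective \eqref{eq:linear} is then at least $e^{(\varepsilon-o(1))L}$ at every such level.

At the level $\max\{u,x_2\}$, the objective has expectation at most
\[
\E c(\xi)+c(x_2)+O\big(e^LQ(x_2)\big)=e^{O(\sqrt L)}.
\]
By Markov's inequality it is below $e^{\varepsilon L/2}$ with probability $1-o(1)$. The policy therefore selects a level above $x_1$ with probability $1-o(1)$, and its placement cost is at least $(1-o(1))c_1e^{x_1}$. Since $\varepsilon$ is arbitrary, the theorem follows.

\begin{thebibliography}{11}

\bibitem{LHW} B.~Lv, L.~Huang, and R.~Wang, ``Joint downlink scheduling for file placement and delivery in cache-assisted wireless networks with finite file lifetime,'' arXiv:1902.09529, 2019.

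\bibitem{LWCGT} B.~Lv, R.~Wang, Y.~Cui, Y.~Gong, and H.~Tan, ``Joint optimization of file placement and delivery in cache-assisted wireless networks with limited lifetime and cache space,'' arXiv:2001.02557, 2020.

\bibitem{GTK} M.~Ghaderi, D.~Towsley, and J.~Kurose, ``Reliability gain of network coding in lossy wireless networks,'' in \emph{Proc. IEEE INFOCOM}, 2008.

\bibitem{GE} P.~K. Gopala and H.~El~Gamal, ``On the throughput-delay tradeoff in cellular multicast,'' arXiv:cs/0506020, 2005.

\bibitem{OMS} T.-P. Low, M.-O. Pun, Y.-W.~P. Hong, and C.-C.~J. Kuo, ``Optimized opportunistic multicast scheduling (OMS) over wireless cellular networks,'' \emph{IEEE Trans. Wireless Commun.}, vol.~9, no.~2, 2010.

\bibitem{Chai} W.~K. Chai, D.~He, I.~Psaras, and G.~Pavlou, ``Cache `less for more' in information-centric networks,'' in \emph{Proc. IFIP Networking}, 2012.

\bibitem{MYH} Q.~Ma, E.~Yeh, and J.~Huang, ``Selfish caching games on directed graphs,'' arXiv:2012.14148, 2020.

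\bibitem{DP} M.~Dinitz and M.~Parter, ``Braess's paradox in wireless networks: The danger of improved technology,'' arXiv:1308.0173, 2013.

\bibitem{Dink} W.~Dinkelbach, ``On nonlinear fractional programming,'' \emph{Management Science}, vol.~13, no.~7, pp.~492--498, 1967.

\bibitem{Samp} M.~R. Sampford, ``Some inequalities on Mill's ratio and related functions,'' \emph{Ann. Math. Statist.}, vol.~24, no.~1, pp.~130--132, 1953.

\bibitem{Massart} P.~Massart, ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Ann. Probab.}, vol.~18, no.~3, pp.~1269--1283, 1990.

\end{thebibliography}

\end{document}
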